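# POLYNOMIAL-TIME ROUNDING FOR ABSOLUTE VALUE EQUATIONS WITH ‖A‖ < 1 UNDER A ROW-NORM MARGIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the absolute value equation (AVE) $Ax-|x|=b$ when $\|A\|_2<1$, a regime in which there may be no solution or exponentially many. It is proved that a point of the linear relaxation $|x|\le Ax-b$ can be rounded to an exact solution in polynomially many real arithmetic operations, provided that the ratio of the smallest to the largest entry of $Ax-b$ is at least an explicit margin. For $\|A\|_2$ bounded away from one, the margin is $O(r\ln(e\|A\|_2/r))$, where $r$ is the largest Euclidean row norm of $A$. It does not involve the dimension, and it is optimal up to a constant and the square root of the logarithm. If $b<0$ and the origin has twice this margin, there are at least $1.9^n$ solutions. It is also shown that the analogue of the Komlós theorem fails for AVEs: without a bound on $\|A\|_2$, the equation with $b=-\mathbf 1$ can be unsolvable although every column of $A$ has Euclidean norm $O(n^{-1/35})$.

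**Key words.** Absolute value equation, Solvability, Multiple solutions, Linear relaxation, Discrepancy, Splitting.

**AMS subject classifications.** 90C33, 65H10, 11K38.

## 1. Introduction.

Let $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. We are concerned with the absolute value equation (AVE)

$$Ax-|x|=b. \tag{1.1}$$

Deciding its solvability is NP-hard, and much of the theory treats uniquely solvable equations; see the survey [9]. Here we assume $\|A\|<1$ in the spectral norm. Then (1.1) has no solution for $b>0$, so the mapping degree is zero and degree arguments such as those in [11] give no existence result.

The classical result in this regime is due to Mangasarian and Meyer [10]. If $b<0$ and

$$\|A\|_\infty<\hat\gamma/2,\qquad \hat\gamma:=\min_i|b_i|/\max_i|b_i|, \tag{1.2}$$

then each of the $2^n$ orthants contains a solution. Hladík [8] weakened (1.2), under the hypotheses $b<0$ and $\rho(|A|)<1$. Recently, Balani and Beik [2] introduced a Kellogg-type iteration based on two splittings $A=M_1-N_1=M_2-N_2$. With their parameter $\tau$ equal to one, it reads

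$$M_1\bar x^{(j+1)}=N_2\bar y^{(j)}+|x^{(j)}|+b,\qquad M_2\bar y^{(j+1)}=N_1\bar x^{(j+1)},\qquad x^{(j)}=\bar x^{(j)}+\bar y^{(j)}. \tag{1.3}$$

In [2, Example 3.5] they select a solution by building its sign pattern into the splittings, and they leave the nonunique case as a direction for research. In that example (1.2) holds, so every pattern is available. Beyond such conditions, one must first know whether a solution exists and how to find its signs.

We answer both questions, up to a margin, through the linear relaxation

$$P=\{x:\ |x|\le y(x)\},\qquad y(x):=Ax-b,$$

which contains every solution. For $0<\|A\|<1$, let $r$ be the largest Euclidean norm of a row of $A$, and put

$$\theta=\frac{10^7}{(1-\|A\|)^7}\; r\,\ln\frac{e\|A\|}{r}. \tag{1.4}$$

The main result, Theorem 2.5, shows that any $x^0\in P$ for which $y^0=y(x^0)$ satisfies

$$\min_i y^0_i\ \ge\ \theta\,\|y^0\|_\infty>0 \tag{1.5}$$

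can be rounded to an exact solution in polynomially many operations. No sign condition is placed on $b$, and $|A|$ plays no role. The singular values need not be small compared with the margin: for fixed $\|A\|<1$, the margin tends to zero with $r$. Replacing $\|A\|_\infty$ by $\theta$ in (1.2) still gives $1.9^n$ solutions (Theorem 2.7). For a normalized Hadamard matrix multiplied by $\alpha\in(0,1)$, one has $\|A\|_\infty=\rho(|A|)=\alpha\sqrt n$, whereas $\theta$ is independent of $n$.

The problem is related to vector balancing. The AVE formed by $|x|=\mathbf 1$ and $|\zeta^\pm|=\mathbf 1\pm Bx$ is solvable exactly when some sign vector satisfies $\|Bx\|_\infty\le1$. Guo, Fang and Lu [6] proved the Komlós conjecture, by which a small constant bound on the Euclidean column norms of $B$ suffices. They also gave a polynomial algorithm [7]. In a general AVE, however, the magnitudes $|x_i|$ depend on all the signs, and a coordinate keeps moving after its sign has been fixed. This changes the answer: Theorem 3.4 shows that even polynomially small column norms do not imply solvability.

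Our proof follows the outline of [7]: removal of dominant entries, a nonnegative Gram matrix of barriers, and a trace count of its large eigenvalues. That work builds on the concave barrier corrections and trace arguments of [3, 5], and a resolvent potential is used in [1]. The feedback is handled here by identity (2.2) and by a Gram matrix of rank-one operators whose potential does not increase on passing to a smaller face of $P$. The counting argument uses the discarding walk of Smirnov and Vershynin [12]. Counts of signings without feedback appear in [4].

Section 2 proves the rounding theorem and its consequences. Section 3 shows the limits of these results, and Section 4 lists remaining questions.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the vector of ones, and vector inequalities are entrywise. The symbol $\preceq$ denotes the positive semidefinite order. In an inner product space, $v\otimes v$ is the operator $h\mapsto\langle v,h\rangle v$. Operations are counted in unit-cost real arithmetic with comparisons and square roots, with the scalars $\|A\|$ and $\theta$ supplied.

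## 2. Main results.

Until the end of the proof of Theorem 2.5, assume that $0<\|A\|<1$ and that $x^0\in P$ satisfies (1.5). After scaling $b$ and $x^0$, we have $\|y^0\|_\infty=1$, and hence $\theta\le1$. Set $m=2n$ and

$$L=\frac1{1-\|A\|},\quad \kappa=\frac1{2L^2},\quad \delta=\frac\kappa{10},\quad N=\Big\lceil\frac1\delta\ln\frac{e\|A\|}{r}\Big\rceil,\quad \mu=\frac{\delta}{600LN},\quad \epsilon=\frac{\delta^2}{200N}.$$

Then $N\ge1/\delta\ge20$ and $N\le21L^2\ln(e\|A\|/r)$, so

$$\theta\ge4\sqrt L\,r/\epsilon. \tag{2.1}$$

Since $\|A\|\le\sqrt n\,r$ and $L^7r\le1$, both $L$ and $N$ are polynomially bounded in $n$.

We move inside the set

$$\Omega=\{x\in P:\ \|y(x)-y^0\|_\infty<\theta\}.$$

On $\Omega$ we have $0<y_i(x)<2$ and $|x_i|<2$. For $x\in\Omega$, call the indices in $E=\{i:|x_i|<y_i(x)\}$ *free*, and put $k=|E|$. The point $x$ solves (1.1) exactly when $k=0$. The directions of the face of $P$ through $x$ form the space

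$$\mathcal T=\{h:\ (Ah)_i=\operatorname{sign}(x_i)h_i\ \text{ for all } i\notin E\}.$$

We give $\mathcal T$ the inner product

$$\langle h,h'\rangle:=h^Th'-(Ah)^T(Ah')=\sum_{i\in E}\big(h_ih'_i-(Ah)_i(Ah')_i\big), \tag{2.2}$$

with norm $\|\cdot\|_*$. The first expression does not depend on the face. The second involves only free indices, whichever signs have been fixed. We have

$$\|h\|_*^2\le\sum_{i\in E}h_i^2,\qquad \|h\|^2+\|Ah\|^2\le L\|h\|_*^2. \tag{2.3}$$

In particular, $\dim\mathcal T=k$. Gradients, adjoints and traces on $\mathcal T$ refer to (2.2).

List the $2k$ affine functions $x_i$ and $y_i(x)$, $i\in E$, as $t_l$. Put $\varsigma_l=1$ for those of the first kind and $\varsigma_l=-1$ for the second. Let $v_l\in\mathcal T$ be the gradient of $t_l$, and write $f_i$ for the gradient of $x_i$. Then (2.2) and (2.3) give

$$\sum_l\varsigma_l\,v_l\otimes v_l=I,\qquad \sum_l v_l\otimes v_l\preceq LI,\qquad \sum_{i\in E}f_i\otimes f_i\succeq I. \tag{2.4}$$

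Let $\ell^0_1,\dots,\ell^0_m$ be the affine functions $\theta\pm(y_i(\cdot)-y^0_i)$. A *state* consists of a point $x\in\Omega$ and affine functions $\ell_1,\dots,\ell_m$, called *guards*, such that $\ell_j(x)>0$ and $\ell_j\le\ell_j^0$ on the cube $[-2,2]^n$. In any state,

$$x'\in P\ \text{ and }\ \ell_j(x')>0\ \text{ for all } j\quad\Longrightarrow\quad x'\in\Omega. \tag{2.5}$$

Indeed, the guards are positive on the segment $[x,x']\subset P$. Every point of this segment in the closed cube therefore lies in $\Omega$, and hence in the open cube. By connectedness, the whole segment lies in $\Omega$.

We now define the potential of a state. Let $p_j\in\mathcal T$ be the gradient of $\ell_j/\ell_j(x)$, and set

$$\psi_l=\mu\big(4-t_l(x)^2\big),\qquad \Psi=\sum_l\psi_l\,v_l\otimes v_l,\qquad W_j=\langle p_j,(I-\Psi)^{-1}p_j\rangle.$$

Since $0\preceq\Psi\preceq\frac{\delta}{150N}I$, we have

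$$\|p_j\|_*^{2N}\le W_j^N\le2\|p_j\|_*^{2N}. \tag{2.6}$$

On the self-adjoint operators of $\mathcal T$, with the trace inner product, define

$$\mathcal E(X)=\kappa\sum_{i\in E}\langle f_i,Xf_i\rangle\,f_i\otimes f_i,\qquad \mathcal R=(1-\mathcal E)^{-1}=\sum_{j\ge0}\mathcal E^j.$$

The map $\mathcal E$ is self-adjoint. Its spectrum lies in $[0,\frac12]$, because

$$\sum_i\langle f_i,Xf_i\rangle^2\le L\sum_i\|Xf_i\|_*^2\le L^2\operatorname{tr}X^2.$$

Both $\mathcal E$ and $\mathcal R$ preserve positive semidefiniteness. Finally, put

$$Z_j=\epsilon^{-2N-2}\,W_j^N\,p_j\otimes p_j,\qquad K_{ij}=\operatorname{tr}\big(Z_i\,\mathcal R(Z_j)\big),\qquad \Phi=\mathbf 1^T(I-K)^{-1}\mathbf 1,$$

with $\Phi=\infty$ if $\|K\|\ge1$.

The $m\times m$ matrix $K$ is positive semidefinite and entrywise nonnegative. Among such matrices, $\Phi$ is monotone in the semidefinite order and, by the Neumann series, in the entrywise order. If $\Phi<\infty$, then

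$$1-\|K\|\ge1/\Phi,\qquad \|p_j\|_*<\epsilon\quad\text{for all } j. \tag{2.7}$$

The first bound follows from the existence of a nonnegative leading eigenvector. The second follows from $1>K_{jj}\ge(\|p_j\|_*/\epsilon)^{4N+4}$.

The proof of the main theorem needs four lemmas on $\Phi$.

**LEMMA 2.1.** *The state with point $x^0$ and guards $\ell_j^0$ has $\Phi\le2m$.*

*Proof.* By (2.1) and (2.3), we have $\|p_j\|_*\le\epsilon/4$, $W_j\le\epsilon^2/8$, and

$$\sum_jp_j\otimes p_j\preceq\frac{2L\|A\|^2}{\theta^2}I\preceq\frac{\epsilon^2\|A\|^2}{8r^2}I.$$

If $\operatorname{tr}X^2=1$, it follows that

$$\sum_j\big(\operatorname{tr}Z_jX\big)^2\le\frac{64^{-N}}{16\epsilon^2}\sum_j\|Xp_j\|_*^2\le\frac{64^{-N}\|A\|^2}{128\,r^2}\le\frac1{128}.$$

As $\|\mathcal R\|\le2$, we obtain $\|K\|\le1/64$. ∎

**LEMMA 2.2.** *Let a state be moved to a point $x'\in x+\mathcal T$ of $\Omega$ at which all guards are positive. The potential of the new state is at most the value computed at $x'$ with the old $E$ and $\mathcal T$.*

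*Proof.* Since $y>0$ on $[x,x']$, the indices outside $E$ keep their signs. Thus the new data satisfy $E'\subseteq E$ and $\mathcal T'\subseteq\mathcal T$. For $Y=\sum_jc_j\,p_j\otimes p_j$ with arbitrary real $c_j$,

$$\operatorname{tr}\big(Y\mathcal R(Y)\big)=\max_X\Big\{2\sum_jc_j\langle p_j,Xp_j\rangle-\operatorname{tr}X^2+\kappa\sum_{i\in E}\langle f_i,Xf_i\rangle^2\Big\}.$$

Similarly,

$$W_j=\max_{h\in\mathcal T}\Big\{2\langle p_j,h\rangle-\|h\|_*^2+\sum_l\psi_l\langle v_l,h\rangle^2\Big\}.$$

Passing to $(E',\mathcal T')$ restricts $X$ and $h$ to $\mathcal T'$ and deletes nonnegative terms. With the numbers $W_j$ held fixed, $K$ therefore does not increase in the semidefinite order. Updating the $W_j$ afterwards increases no entry of $K$. ∎

Call the guard $\ell_j$ *concentrated* if $\|p_j\|_*>\epsilon/m$ and $\langle f_i,p_j\rangle^2>\|p_j\|_*^2/(4L)$ for some $i\in E$.

**LEMMA 2.3.** *If $\Phi<\infty$, then $O(m\delta^{-1}\ln m)$ modifications of guards produce a state with the same point, no larger potential, and no concentrated guard.*

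*Proof.* Let $\ell_j$ be concentrated at the index $i$. Put $c=\langle f_i,p_j\rangle/L$, so that $|c|<\epsilon$, and replace $\ell_j$ by

$$\tilde\ell_j(z)=\ell_j(z)-\ell_j(x)\big(2|c|+cz_i\big).$$

Then $\tilde\ell_j\le\ell_j$ on the cube, and $\tilde\ell_j(x)=\beta\ell_j(x)$ with $1-4\epsilon\le\beta\le1$. We obtain a state in which $\tilde p_j=(p_j-cf_i)/\beta$. Since

$$\|p_j-cf_i\|_*^2\le\|p_j\|_*^2-Lc^2\le(1-5\delta)\|p_j\|_*^2$$

and $\beta^2\ge1-\delta$, we have

$$\|\tilde p_j\|_*^2\le(1-4\delta)\|p_j\|_*^2. \tag{2.8}$$

By (2.6) and $N\delta\ge1$, this gives $\tilde W_j^N\le2e^{-4}W_j^N$.

Write $Y=p_j\otimes p_j$. Then

$$\beta^2\,\tilde p_j\otimes\tilde p_j\preceq2Y+2c^2f_i\otimes f_i\preceq2Y+4\mathcal E(Y).$$

Because $\mathcal R\mathcal E(Y)=\mathcal R(Y)-Y\preceq\mathcal R(Y)$, we get $\mathcal R(\tilde p_j\otimes\tilde p_j)\preceq7\mathcal R(Y)$. As $14e^{-4}<1$, it follows that $\mathcal R(\tilde Z_j)\preceq\mathcal R(Z_j)$.

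Hence no off-diagonal entry of $K$ increases. For the diagonal entry, self-adjointness of $\mathcal R$ gives

$$\operatorname{tr}\big(\tilde Z_j\mathcal R(\tilde Z_j)\big)\le\operatorname{tr}\big(\tilde Z_j\mathcal R(Z_j)\big)=\operatorname{tr}\big(Z_j\mathcal R(\tilde Z_j)\big)\le K_{jj}.$$

Thus $\Phi$ does not increase. The number of modifications follows from (2.7) and (2.8). ∎

For $h\in\mathcal T$, let $\Phi(s)$ denote the potential at $x+sh$ with $E$, $\mathcal T$ and the guards held fixed.

**LEMMA 2.4.** *Suppose that $\Phi<\infty$, that no guard is concentrated, and that $k>1/\delta$. Then there is $h\in\mathcal T$ with $\|h\|=1$, $x^Th=0$, $\Phi'(0)\le0$ and $\Phi''(0)\le0$.*

*Proof.* *Step 1: large eigenvalues of $K$.* The bound $\|K\|\le1$ is equivalent to

$$\sum_j(\operatorname{tr}Z_jX)^2\le\operatorname{tr}X^2-\operatorname{tr}\big(X\mathcal E(X)\big)\quad\text{for all } X.$$

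Take $X=I$ and put $z_j=\operatorname{tr}Z_j$. Since $\sum_i\|f_i\|_*^2\ge k$, we obtain

$$\sum_jz_j^2\le k-\kappa\sum_i\|f_i\|_*^4\le(1-\kappa)k.$$

As quadratic forms, $\mathcal R\preceq1+2\mathcal E$. If $\|p_j\|_*>\epsilon/m$, the absence of concentration and (2.4) give

$$K_{jj}\le z_j^2\Big(1+2\kappa\sum_i\frac{\langle f_i,p_j\rangle^4}{\|p_j\|_*^4}\Big)\le\Big(1+\frac\kappa2\Big)z_j^2.$$

Each remaining guard has $K_{jj}\le8m^{-4N-4}$. Therefore $\operatorname{tr}K\le(1-5\delta)k+1$, and at most $(1-4\delta)k+2$ eigenvalues of $K$ exceed $1-\delta$.

*Step 2: derivatives of the weights.* A guard with $p_j=0$ gives a zero row of $K$ and is omitted from the sums below. Put

$$g_j=\langle p_j,h\rangle,\quad \dot t_l=\langle v_l,h\rangle,\quad q_j=(I-\Psi)^{-1}p_j,\quad q_{jl}=\langle v_l,q_j\rangle,\quad \eta_j=\frac1{W_j}\sum_lq_{jl}^2\,\dot t_l^{\,2}.$$

Let $w_j(s)=\langle p_j,(I-\Psi(s))^{-1}p_j\rangle$, where $\Psi(s)$ is evaluated at $x+sh$. Then

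$$K_{ij}(s)=e^{\phi_i(s)}K_{ij}e^{\phi_j(s)},\qquad \phi_j(s)=N\ln\frac{w_j(s)}{W_j}-(2N+2)\ln(1+sg_j). \tag{2.9}$$

All derivatives below are taken at $s=0$. We have $|\psi_l'|\le4\mu|\dot t_l|$ and $\psi_l''=-2\mu\dot t_l^{\,2}$. By (2.4), $\|\Psi'q_j\|_*^2\le16L\mu^2W_j\eta_j$. Using $\|q_j\|_*^2\le2W_j$, we find

$$(w_j')^2=\langle q_j,\Psi'q_j\rangle^2\le32L\mu^2W_j^2\eta_j,$$

$$w_j''=\langle q_j,\Psi''q_j\rangle+2\langle\Psi'q_j,(I-\Psi)^{-1}\Psi'q_j\rangle\le(-2\mu+64L\mu^2)W_j\eta_j\le-\mu W_j\eta_j.$$

Consequently,

$$\phi_j''\le-N\mu\eta_j+(2N+2)g_j^2,\qquad (\phi_j')^2\le64LN^2\mu^2\eta_j+2(2N+2)^2g_j^2. \tag{2.10}$$

*Step 3: the second derivative of $\Phi$.* Let $u=(I-K)^{-1}\mathbf 1$, so that $0\le Ku\le u$. Put

$$\pi_j=u_j(Ku)_j,\qquad S=\sum_j\pi_j(\phi_j')^2,\qquad \tilde u_j=\phi_j'u_j.$$

Entrywise nonnegativity of $K$ gives $\tilde u^TK\tilde u\le S$. In $K'u=\operatorname{diag}(\phi')Ku+K\tilde u$, each summand therefore has squared norm at most $S$. Moreover,

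$$\Phi''=u^TK''u+2(K'u)^T(I-K)^{-1}K'u,\qquad u^TK''u\le2\sum_j\pi_j\phi_j''+4S.$$

Require $K'u$ to be orthogonal to all eigenvectors of $K$ with eigenvalue above $1-\delta$. By Step 1, these are at most $(1-4\delta)k+2$ linear conditions on $h$. Under them, (2.10) and the choice of $\mu$ give

$$\Phi''\le2\sum_j\pi_j\phi_j''+\frac9\delta S\le-N\mu\sum_j\pi_j\eta_j+\frac{80N^2}\delta\sum_j\pi_jg_j^2. \tag{2.11}$$

*Step 4: comparison of the two sums.* The first identity in (2.4) yields

$$g_j=\langle q_j,(I-\Psi)h\rangle=\sum_l(\varsigma_l-\psi_l)\,q_{jl}\,\dot t_l.$$

Set $\nu_l=\sum_j\pi_jq_{jl}^2/W_j$ and $\xi_l=\sqrt{\nu_l}\,\dot t_l$. Define $F_{jl}=(\varsigma_l-\psi_l)q_{jl}\sqrt{\pi_j/\nu_l}$, with a zero column when $\nu_l=0$. The two sums on the right of (2.11) equal $\|\xi\|^2$ and $\|F\xi\|^2$.

Each of the $2k$ columns of $F$ has squared norm at most $4\max_jW_j\le8\epsilon^2$. Hence at most $\delta k$ squared singular values of $F$ exceed $16\epsilon^2/\delta$. Requiring $\xi$ to be orthogonal to the corresponding right singular vectors gives

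$$\Phi''\le\Big(-\frac{\delta}{600L}+\frac{1280N^2\epsilon^2}{\delta^2}\Big)\|\xi\|^2=\Big(-\frac{\delta}{600L}+\frac{\delta}{625L^2}\Big)\|\xi\|^2\le0.$$

Together with $x^Th=0$, we have imposed at most $(1-3\delta)k+3<k$ homogeneous linear conditions. Choose a unit vector satisfying them, and change its sign if necessary so that $\Phi'(0)\le0$. ∎

**THEOREM 2.5.** *Let $0<\|A\|<1$ and $b\in\mathbb R^n$, and let $x^0\in P$ satisfy (1.5). Then (1.1) has a solution $x^*$ without zero entries such that*

$$\big\||x^*|-y^0\big\|_\infty<\theta\|y^0\|_\infty,$$

*and $\operatorname{sign}x_i^*=\operatorname{sign}x_i^0$ whenever $|x_i^0|=y_i^0$. Such a solution can be computed deterministically from $x^0$ with a number of operations polynomial in $n$.*

*Proof.* Start from the state in Lemma 2.1 and put $s_0=1/(6000m^5)$. While $k>1/\delta$, repeat the following steps.

1. Modify the guards as in Lemma 2.3.
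2. Choose $h$ as in Lemma 2.4.
3. Replace $x$ by $x+sh$, where $s$ is the largest number in $(0,s_0]$ with $x+sh\in P$.

We show by induction that $\Phi\le3m$ throughout. By (2.7), $|g_j|<\epsilon$, so the guards remain positive in step 3. By (2.5), the new point lies in $\Omega$. Each move increases $\|x\|^2$ by $s^2$, so the squared step lengths sum to at most $4n=2m$.

To estimate the Taylor remainder, allow complex $s$ with $|s|\le1$. Then $\|\Psi(s)-\Psi(0)\|\le5\mu L|s|$, and hence $|w_j(s)/W_j-1|\le20\mu L|s|$. From (2.9) we obtain $|\phi_j(s)|\le|s|/8$ and $\|K(s)-K\|\le|s|$.

If $\Phi(0)\le3m$, then (2.7) shows that $\Phi(s)$ is analytic, with $|\Phi(s)|\le6m^2$, for $|s|\le1/(6m)$. Cauchy's estimates and Lemma 2.4 give

$$\Phi(s)\le\Phi(0)+12m^2(6ms)^3\qquad(0\le s\le s_0).$$

By Lemmas 2.2 and 2.3, these are the only increases of the potential. Their sum is at most $2592m^5s_0\cdot2m<m$, which completes the induction.

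A move shorter than $s_0$ reduces $k$. Thus the loop ends after at most $n+2m/s_0^2$ moves. Each has polynomial cost, because $\Phi''(0)$ is an explicit quadratic form in $h$. Symmetric Gaussian elimination on $\mathcal T\cap x^\perp$ finds a nonzero vector on which this form is nonpositive.

Now suppose $k\le1/\delta$, and consider the face $\mathcal F=P\cap(x+\mathcal T)$. If $x'\in\mathcal F\cap[-2,2]^n$, then (2.3) and (2.7) give

$$|\langle p_j,x'-x\rangle|\le4\epsilon\sqrt k<1.$$

All guards are therefore positive at $x'$, so $x'\in\Omega\subset(-2,2)^n$. By convexity, $\mathcal F\subset\Omega$. At most $k$ further moves, each to the relative boundary of the current face, reach a point with no free index. This point solves (1.1). Since $y>0$ along the whole path, no fixed sign has changed. ∎

The relaxation therefore determines solvability up to the margin $\theta$.

**COROLLARY 2.6.** *Let $0<\|A\|<1$.*

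*(i) If the linear system*

$$|x|\le Ax-b,\qquad \theta t\mathbf 1\le Ax-b\le t\mathbf 1$$

*in $(x,t)$ is feasible, then one linear program and polynomially many further operations produce a solution of (1.1). This applies whenever (1.1) has a solution with $\min_i|x_i|\ge\theta\|x\|_\infty$.*

*(ii) If $x^0\in P$ and $\|y(x^0)\|_\infty\le t$ with $t>0$, then $Ax-|x|=b'$ is solvable for every $b'$ with $2\theta t\mathbf 1\le b-b'\le t\mathbf 1$.*

*Proof.* In (i), either $Ax-b=0$, in which case $x=0$ is a solution, or (1.5) holds. In (ii), we have $|x^0|\le Ax^0-b'$, and all entries of $Ax^0-b'$ lie in $[2\theta t,2t]$. Apply Theorem 2.5. ∎

The preservation of signs in Theorem 2.5 lets us count solutions. Let $H$ be the binary entropy function.

**THEOREM 2.7.** *Let $0<\|A\|<1$, $b<0$ and $\theta\le\hat\gamma/2$. Then the number of open orthants containing a solution of (1.1) is at least*

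$$2^{(1-H(17\sqrt{r/\hat\gamma}\,))\,n}\ \ge\ 1.9^n.$$

*Proof.* Put $c=-b$ and scale so that $\hat\gamma\le c_i\le1$. Let $t=\sqrt{r/\hat\gamma}$. By (1.4), $17t<0.004$. Denote the columns of $A$ by $a_i$, and let $s\in\{\pm1\}^n$ be uniformly random. We construct a solution whose sign pattern has expected Hamming distance at most $17tn$ from $s$.

First we use the walk of [12]. On the centered cube of side $t\hat\gamma$, let $\varrho=f^2$ be the probability density with $f(w)$ proportional to $\prod_j\cos(\pi w_j/(t\hat\gamma))$, extended by zero. For every vector $v$,

$$\tfrac12\|\varrho(\cdot+v)-\varrho\|_{L^1}\le\|f(\cdot+v)-f\|_{L^2}\le\|\partial_vf\|_{L^2}=\frac{\pi\|v\|}{t\hat\gamma}.$$

Draw $w_0$ from $\varrho$, independently of $s$. At step $i$, move from $w_{i-1}$ to $w_{i-1}+s_ic_ia_i$ with probability $\min\{1,\varrho(w_{i-1}+s_ic_ia_i)/\varrho(w_{i-1})\}$, and otherwise stay. The proposal is symmetric, so each $w_i$ has density $\varrho$. The probability of rejection at step $i$ is thus at most $\pi\|a_i\|/(t\hat\gamma)$. Since $\sum_i\|a_i\|\le nr$, the number $R$ of rejections has expectation at most $\pi tn$.

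Set $x_i'=(1-t)s_ic_i$ for accepted steps and $x_i'=0$ otherwise. Then $Ax'=(1-t)(w_n-w_0)$, so $\|Ax'\|_\infty\le t\hat\gamma$ and $x'\in P$.

Let $\mathcal U$ be spanned by the right singular vectors of $A$ with singular value above $t^{3/2}\hat\gamma$. The squared singular values sum to at most $nr^2$, so $\dim\mathcal U\le tn$. Choose a vertex $x^0$ maximizing $\sum_is_ix_i/c_i$ over the polytope

$$Q=\{x\in P:\ x-x'\perp\mathcal U,\ \ \|A(x-x')\|_\infty\le t\hat\gamma\}.$$

On $Q$ we have $|y(x)-c|\le2tc$, so $x^0$ satisfies (1.5). Also $\|x^0-x'\|_\infty\le3$, whence $\|A(x^0-x')\|^2\le9t^3\hat\gamma^2n$. At most $9tn$ of the last constraints in the definition of $Q$ are therefore active. Counting active constraints at the vertex shows that $x^0$ has at most $10tn$ free indices.

The objective value is at least $(1-t)(n-R)$, and each of its terms is at most $1+2t$. Hence $s_ix_i^0\le0$ for at most $3tn+R$ indices. Theorem 2.5 now gives a solution whose pattern differs from $s$ in at most $13tn+R$ places.

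Let $\mathcal S$ be the set of sign patterns of solutions without zero entries, and let $\sigma(s)\in\mathcal S$ be nearest to $s$. Its expected distance from $s$ is at most $17tn$. The vector $s$ is determined by $\sigma(s)$ and the $n$ indicators of disagreement. Subadditivity and concavity of entropy give $n\le\log_2|\mathcal S|+nH(17t)$. ∎

The computed signs supply splittings for the Kellogg-type method.

**PROPOSITION 2.8.** *Let $\|A\|<1$, let $x^*$ solve (1.1) and have no zero entry, and put $D=\operatorname{diag}(\operatorname{sign}x^*)$. In (1.3), take $M_1=M_2=-2D$ and $\bar y^{(0)}=M_2^{-1}N_1\bar x^{(0)}$. If $\|x^{(0)}-x^*\|<\min_i|x_i^*|$, then*

$$\|x^{(j)}-x^*\|\le\|A\|^j\,\|x^{(0)}-x^*\|.$$

*Proof.* From $M_2\bar y^{(j)}=N_1\bar x^{(j)}$ we get $N_2\bar y^{(j)}=M_1\bar x^{(j)}-Ax^{(j)}$ and $x^{(j)}=(2I+\frac12DA)\bar x^{(j)}$. Thus

$$x^{(j+1)}=x^{(j)}+\big(D+\tfrac14DAD\big)\big(Ax^{(j)}-|x^{(j)}|-b\big).$$

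In the stated ball $|x|=Dx$, so the error is multiplied by $\frac34DA+\frac14(DA)^2$. This matrix has norm at most $\|A\|$. ∎

A starting vector in this ball is provided by the linear iteration $x\mapsto D(Ax-b)$, which converges to $x^*$ from every point.

## 3. Examples.

The first three examples show that each of the three variable factors in (1.4) is needed in some form.

**EXAMPLE 3.1.** Satisfiability is NP-complete for formulas with three distinct variables per clause and at most four occurrences of each variable [13]. Let $B$ be the signed clause-variable incidence matrix of such a formula. Fix a rational $\hat\gamma\in(0,\frac13]$ and consider the AVE

$$|x|=\mathbf 1,\qquad |\zeta|=\hat\gamma\big(\mathbf 1+\tfrac25Bx\big).$$

It is solvable exactly when the formula is satisfiable. Here $r=\frac25\sqrt3\,\hat\gamma<\hat\gamma$, and $\|B\|\le\sqrt{12}$ gives $\|A\|\le2r<\frac12$. The origin lies in $P$, with $\min_iy_i^0/\|y^0\|_\infty=\hat\gamma$. Thus solvability becomes NP-hard when the margin in (1.5) is reduced by a suitable absolute factor.

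**EXAMPLE 3.2.** For $x\in\mathbb R^q$, take the equations $|x|=\mathbf 1$ and

$$|\zeta_s|=\hat\gamma+r\,s^Tx/\sqrt q,\qquad s\in\{\pm1\}^q.$$

There is no solution if $\hat\gamma<r\sqrt q$. We have $\|A\|=r\sqrt{2^q/q}$, which is at most $\frac12$ for small $r$. Hence the logarithm in (1.4) cannot be replaced by a function growing more slowly than its square root.

**EXAMPLE 3.3.** Let $\vartheta=1/(8q)$, and write $\bar v,\bar w$ for the averages of the entries of $v,w\in\mathbb R^q$. Consider

$$|x_0|=1,\qquad |v_i|=\vartheta+(1-\vartheta)\bar v+2\vartheta x_0,\qquad |w_i|=\vartheta+(1-\vartheta)\bar w-2\vartheta x_0.$$

Here $r\le q^{-1/2}$ and $\|A\|^2=1-\vartheta+\vartheta^2<1$. The point $(0;\mathbf 1;\mathbf 1)$ lies in $P$ and has $y^0=\mathbf 1$. Yet there is no solution. If $x_0=-1$, averaging the equations for $v$ gives a contradiction, and if $x_0=1$, the same happens for $w$. A factor that grows without bound as $\|A\|\to1$ is therefore necessary.

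The Komlós theorem [6] suggests that, for $b=-\mathbf 1$, small columns might suffice on their own. They do give a sign vector with small residual, but they do not give an exact solution.

**THEOREM 3.4.** *For infinitely many $n$ there is a matrix $A\in\mathbb R^{n\times n}$, all of whose columns have Euclidean norm $O(n^{-1/35})$, such that $Ax-|x|=-\mathbf 1$ has no solution.*

*Proof.* Let $T$ be a large odd integer, and put

$$q=T^4,\qquad M=T^{31},\qquad \varepsilon=T^{-12},\qquad \lambda=T^{-19},$$

so that $\lambda\varepsilon M=1$. Let $C$ be the skew-symmetric $q\times q$ matrix with $C_{ij}=1/(i-j)$ for $i\ne j$. Hilbert's inequality gives $\|C\|\le\pi$. Define vectors with uniformly bounded entries by

$$d_i=i/q,\qquad \chi_i=\sum_jC_{ij}^2,\qquad a=\mathbf 1+\varepsilon^2\chi.$$

For unknowns $z_1,\dots,z_M\in\mathbb R^q$, abbreviate $w=\sum_\nu a^Tz_\nu$ and $w'=\sum_\nu d^Tz_\nu$, and impose

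$$|z_\nu|=\mathbf 1+\varepsilon Cz_\nu+\lambda w\,d,\qquad \nu=1,\dots,M. \tag{3.1}$$

For each of the $M+2$ linear forms $f\in\{\mathbf 1^Tz_1,\dots,\mathbf 1^Tz_M,w,w'\}$, add two unknowns with the equations $|\zeta^\pm|=1\pm f/T$. These force $|f|\le T$. The result is an AVE with $b=-\mathbf 1$ and $n=T^{35}+2M+4$. Its column norms are

$$O\big(\varepsilon+\lambda\sqrt{Mq}+1/T\big)=O(1/T).$$

We need two expansions. For $\sigma\in\{\pm1\}^q$, put $D=\operatorname{diag}\sigma$, $S=\mathbf 1^T\sigma$ and

$$G=(D-\varepsilon C)^{-1}=D+\varepsilon DCD+\varepsilon^2DCDCD+O(\varepsilon^3).$$

Clearly $\sigma^TC\sigma=0$. In $\sigma^TCDC\sigma$, the terms with three distinct indices cancel, because

$$C_{ij}C_{jl}+C_{jl}C_{li}+C_{li}C_{ij}=0.$$

The remaining terms sum to $-\chi^T\sigma$. Also $C_{ij}(d_j-d_i)=-1/q$ for $i\ne j$. Therefore, uniformly in $\sigma$,

$$a^TG\mathbf 1=S+O(\varepsilon^3q),\qquad a^TGd=d^TG\mathbf 1+\varepsilon\big(1-S^2/q\big)+O(\varepsilon^2q). \tag{3.2}$$

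Suppose that a solution exists. Choose signs with $|z_\nu|=D_\nu z_\nu$. By (3.1),

$$z_\nu=G_\nu(\mathbf 1+\lambda wd).$$

The bounds $|\mathbf 1^Tz_\nu|\le T$ and $|w|\le T$ imply $S_\nu=O(T)$. The bound $|w'|\le T$ implies

$$\sum_\nu d^TG_\nu\mathbf 1=w'-\lambda w\sum_\nu d^TG_\nu d=O(T^{17}).$$

The second expansion in (3.2) now gives

$$J:=\lambda\sum_\nu a^TG_\nu d=1+O(T^{-2}).$$

The first gives $w=\sum_\nu S_\nu+Jw+O(M\varepsilon^3q)$. Hence

$$\sum_\nu S_\nu=(1-J)w+O(1/T)=O(1/T).$$

The left side is a sum of an odd number of signs, so its modulus is at least one. This is a contradiction for large $T$. ∎

## 4. Concluding remarks.

For $\|A\|<1$, a point of the linear relaxation with margin (1.5) can be rounded to an exact solution in polynomially many operations. The computed signs give splittings for which the Kellogg-type iteration of [2] converges locally with factor at most $\|A\|$. Example 3.1 shows that a constant-factor reduction of the margin makes solvability NP-hard.

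The results are theoretical. The constant in (1.4) and the degree of the running time are large, and no practical efficiency is claimed for the rounding procedure. Two questions remain open. The first is whether the logarithm in (1.4) can be replaced by its square root. The second is whether a small constant bound on both the row and the column norms guarantees solvability for $b=-\mathbf 1$ with no bound on $\|A\|$. Example 3.2 and Theorem 3.4 show that neither bound suffices alone.

## REFERENCES

[1] E. Anand and P. Chen. The Komlós problem in matrix-multiplication time. arXiv:2610.20995, 2026.

[2] F.B. Balani and F.P.A. Beik. A new class of fixed-point methods for solving absolute value equations. *Electron. J. Linear Algebra*, 42:484–498, 2026.

[3] N. Bansal and H. Jiang. Decoupling via affine spectral-independence: Beck–Fiala and Komlós bounds beyond Banaszczyk. arXiv:2508.03961, 2025.

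[4] E. Akbas and S. Sra. Boolean small-ball inequalities for discrepancy theory. arXiv:2609.20785, 2026.

[5] N. Guillen and V.A. Kobzar. The Komlós conjecture for complex discrepancy. arXiv:2609.15071, 2026.

[6] S. Guo, E.X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[7] S. Guo, E.X. Fang, and J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.

[8] M. Hladík. Bounds for the solutions of absolute value equations. *Comput. Optim. Appl.*, 69:243–266, 2018.

[9] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P.M. Pardalos. An overview of absolute value equations: From theory to solution methods and challenges. arXiv:2404.06319, 2024.

[10] O.L. Mangasarian and R.R. Meyer. Absolute value equations. *Linear Algebra Appl.*, 419:359–367, 2006.

[11] M. Radons and J. Tonelli-Cueto. Generalized Perron roots and solvability of the absolute value equation. arXiv:1912.08157, 2019.

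[12] G. Smirnov and R. Vershynin. Discrepancy and Fisher information. Preprint, 2026.

[13] C.A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 8:85–89, 1984.
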